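# A Sharp Condition for the Gaussian Approximation of Inverse Problems with Averaged Regular Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of an infinite dimensional parameter $x$ from the average of $n$ independent curves $Kx+U_i$. Bayesian solutions of this problem usually treat the averaged noise as Gaussian, although its law can be singular with respect to the Gaussian law for every $n$. We determine when this replacement is legitimate. The noise has a known law with covariance $\Sigma$. Its standardized coordinates may be dependent, and are assumed to satisfy a Poincaré inequality and a fourth moment bound on the score, uniformly in the dimension. The operator $\Sigma^{-1/2}K$ is assumed injective and compact, with singular values $a_j$.

We prove that, on the unit ball, the averaged experiment is asymptotically equivalent to the Gaussian one for every such noise if and only if $a_j^2\log j\to0$. In particular, any polynomial decay suffices. Under this condition, one randomized transformation of the data makes the Gaussian Bayes formula correct in expected total variation, asymptotically, for every prior. Without the condition, equivalence still holds after a small nonlinear deformation of $K$. Lastly, for Gaussian priors, the conjugate posterior computed from the untransformed average merges in expected total variation with the exact posterior given that average.

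**JEL codes:** C11, C14.

**Keywords:** Inverse Problems, Asymptotic Equivalence, Posterior Distribution, Poincaré Inequality, Sufficient Statistics.

## 1 Introduction

This paper concerns the functional equation $Y=Kx$ between Hilbert spaces, when $Y$ is measured $n$ times and only the average of the measurements is kept:

$$\hat Y=Kx+\frac1n\sum_{i=1}^nU_i,\qquad x\in\mathcal X,\quad \hat Y\in\mathcal Y. \tag{1}$$

The errors $U_i$ are i.i.d. and centered, with covariance operator $\Sigma$. Averaging is the usual way to reduce noise in signal processing, in imaging and with functional data. The statistical theory of inverse problems is mostly written for a different observation,

$$Y^G=Kx+U^G,\qquad U^G\sim\mathcal N(0,\Sigma/n), \tag{2}$$

see for instance Stuart (2010) [22] and Knapik, van der Vaart and van Zanten (2011) [16].

Florens and Simoni [12] use (2) to construct a regularized posterior distribution for data such as (1). They point out that normality usually holds only in the limit, and they answer this objection with a consistency proof that does not use normality. A basic question remains. Does the Gaussian model describe the information contained in $\hat Y$, and is its posterior close to the conditional law of $x$ given $\hat Y$?

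The central limit theorem does not answer this question. The Gaussian posterior is in general discontinuous in the data and is defined only almost everywhere, see Mandelbaum (1984) [18]. Moreover, the laws of (1) and (2) can be mutually singular for all $n$. Example 3 below shows that the answer can be negative.

We answer the question for *regular* noise. This means that the standardized coordinates of $U_i$ satisfy a Poincaré inequality and have scores with bounded fourth moments, uniformly in the dimension. Suppose that $\Sigma^{-1/2}K$ is injective and compact, with singular values $a_j$. Our main result is that (1) and (2), with $x$ in the unit ball, are asymptotically equivalent in the sense of Le Cam (1986) [17] for every regular noise if and only if

$$a_j^2\log j\longrightarrow0. \tag{3}$$

The coordinates of the noise need not be independent, and the singular vectors of $\Sigma^{-1/2}K$ need not be related to the eigenvectors of $\Sigma$. Under (3), asymptotic risk bounds for bounded losses transfer between the two models in both directions. So do posterior distributions, after a transformation of the data that does not depend on the prior.

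Three groups of earlier works are close to ours. The first concerns asymptotic equivalence. Brown and Low (1996) [5], Nussbaum (1996) [20] and, for regression with non-Gaussian errors, Grama and Nussbaum (2002) [13] prove equivalence with white noise for smoothness above $1/2$. For these sampling schemes the restriction cannot in general be removed, see Brown and Zhang (1998) [6]. Its analogue here would be $a_j=O(j^{-s})$ with $s>1/2$. Condition (3) shows that averaged regular noise has no such barrier.

The second group concerns quantitative central limit theorems. Johnson and Barron (2004) [15] and Artstein, Ball, Barthe and Naor (2004) [2] obtain rates in information distances under a Poincaré inequality. Multivariate bounds are given by Courtade, Fathi and Pananjady (2019) [10], by Deng, Wang and Xu (2026) [11] and in the recent preprint [24]. Results of this kind compare laws, and in total variation they can cover only $o(n)$ skewed coordinates. Discarding the other coordinates then requires $a_j=o(j^{-1/2})$. Chernozhukov, Chetverikov and Kato (2017) [8] allow exponentially many coordinates, but for special events such as rectangles. We obtain a logarithmic dependence on the dimension for all bounded decision problems.

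The third group concerns inference from an average. Clarke and Ghosh (1995) [9] study the posterior given the sample mean in fixed dimension. Harrach, Jahn and Potthast (2020) [14] prove convergence of regularization methods in model (1), for much more general noise than ours, without comparing the two experiments.

Our results have limits. The transformation of the data depends on the noise law, which is taken as known. We study the average and not the whole sample, which can be more informative. We also do not cover the empirical distribution functions that appear among the examples of [12].

Section 2 presents the model and some examples. Section 3 states the equivalence theorem, its converse, and a version that does not require (3). Section 4 contains the two main steps of the proof. Section 5 treats Gaussian priors. The remaining proofs are in the Appendix.

## 2 The Model

The spaces $\mathcal X$ and $\mathcal Y$ are real, separable and infinite dimensional, and $\mathbb B$ is the closed unit ball of $\mathcal X$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms, and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. The letter $Z$ denotes a standard normal vector independent of the other variables.

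**Definition 1** *Let $\kappa\ge1$. A random vector $X$ in $\mathbb R^d$ is $\kappa$-regular if it has mean zero and identity covariance, and if there is a function $\rho$ such that, for all $f\in C_c^\infty$ and $v\in\mathbb R^d$,*

$$\operatorname{Var}f(X)\le\kappa\,\mathbb E|\nabla f(X)|^2, \tag{P}$$

$$\mathbb E\nabla f(X)=\mathbb E[f(X)\rho(X)],\qquad \mathbb E\langle v,\rho(X)\rangle^4\le\kappa^2|v|^4. \tag{F}$$

We call $\rho$ the *score*. For a smooth positive density $p$ it equals $-\nabla\log p$. By truncation, (P) and (F) extend to smooth $f$ such that $f$ and $\nabla f$ are square integrable. Regularity is preserved by rotations and by passing to a subset of the coordinates, the new score being a conditional expectation of the old one.

**Assumption 1** *The operator $\Sigma$ is injective and trace-class, with eigensystem $(\lambda_j,\psi_j)$. Let $\xi_j=\lambda_j^{-1/2}\langle U_1,\psi_j\rangle$. There is $\kappa$ such that $(\xi_1,\dots,\xi_d)$ is $\kappa$-regular for every $d$.*

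**Assumption 2** *$K=\Sigma^{1/2}T$, where $T:\mathcal X\to\mathcal Y$ is injective and compact, with singular values $a_1\ge a_2\ge\dots>0$.*

The factorization in Assumption 2 says that $Kx$ lies in the Cameron–Martin space of the noise, so that model (2) has a likelihood. Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$.

Put $\theta=Tx$. Observing $\hat Y$ amounts to observing the sequence

$$y_j=\lambda_j^{-1/2}\langle\hat Y,\psi_j\rangle=\langle\theta,\psi_j\rangle+\bar\xi_j,\qquad j\ge1, \tag{4}$$

where the bar denotes the average over the $n$ curves. In model (2), the $\bar\xi_j$ are replaced by independent $\mathcal N(0,1/n)$ variables.

### 2.1 Comparison of the two experiments

Let $\Xi_n$ and $\Xi_n^G$ be the experiments (1) and (2), indexed by $x\in\mathbb B$. To compare posterior distributions we strengthen Le Cam's distance $\Delta$. For experiments $\mathcal P=(P_\theta)$ and $\mathcal Q=(Q_\theta)$ on Polish spaces, the *error* of a pair of Markov kernels $(M,M')$ is

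$$\operatorname{err}(\theta)=\big\|P_\theta(dy)M(y,dz)-Q_\theta(dz)M'(z,dy)\big\|_{TV}.$$

We set

$$\Delta^*(\mathcal P,\mathcal Q)=\inf_{M,M'}\sup_\theta\operatorname{err}(\theta).$$

Taking marginals shows that $\Delta\le\Delta^*$.

**Lemma 1** *(i) $\Delta^*$ satisfies the triangle inequality and is subadditive over independent products. It is at most $\sup_\theta\|P_\theta-Q_\theta\|_{TV}$ when the sample spaces coincide. It vanishes when $\mathcal Q$ is the image of $\mathcal P$ by a sufficient statistic.*

*(ii) Let $\mu$ be a prior, with posteriors $\mu^{\mathcal P}$ and $\mu^{\mathcal Q}$. If $\theta\sim\mu$, $y\sim P_\theta$ and $z\sim M(y,\cdot)$, then*

$$\mathbb E\big\|\mu^{\mathcal P}(\cdot|y)-\mu^{\mathcal Q}(\cdot|z)\big\|_{TV}\le2\int\operatorname{err}\,d\mu .$$

**Proof:** (i) Let $(M_1,M_1')$ link $\mathcal P$ to $\mathcal Q$, and let $(M_2,M_2')$ link $\mathcal Q$ to $\mathcal R$. Compare each of

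$$P_\theta(dy)M_1(y,dz)M_2(z,dw)\quad\text{and}\quad R_\theta(dw)M_2'(w,dz)M_1'(z,dy)$$

with $Q_\theta(dz)M_1'(z,dy)M_2(z,dw)$, and integrate out $z$. This gives the triangle inequality. For the other statements use, respectively, product kernels, identity kernels, and the statistic together with the conditional law given it.

(ii) The two joint laws of $(\theta,y,z)$ differ by at most $\int\operatorname{err}\,d\mu$, and so do their $(y,z)$-marginals. The conditional law of $\theta$ given $(y,z)$ is $\mu^{\mathcal P}(\cdot|y)$ under the first and $\mu^{\mathcal Q}(\cdot|z)$ under the second. Replace the marginal of the second law by that of the first. The distance from the first law is then the left side of (ii), and the triangle inequality concludes. ∎

### 2.2 Examples

**Example 1: Independent components**

Let $(e_j)$ be any orthonormal basis of $\mathcal Y$, and let $U=\sum_j\eta_j\Sigma^{1/2}e_j$ with independent $\kappa$-regular real variables $\eta_j$. Then $(\xi_1,\dots,\xi_d)=L\eta$ with $LL^*=I$. Condition (P) follows by tensorization. The score is the conditional expectation of $L(\rho_j(\eta_j))_j$, whose fourth moment in a unit direction is at most $3\kappa^2$. Hence Assumption 1 holds with constant $2\kappa$.

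The coordinates $\langle\theta,e_j\rangle+\bar\eta_j$ are observable. Indeed, they equal $\sum_k\langle e_j,\psi_k\rangle y_k$, and this series converges almost surely along a subsequence that does not depend on $x$.

One may take $\eta_j=(5-g_j)/\sqrt5$, with $g_j$ Gamma of shape $5$. This law is log-concave, so it satisfies (P), and its score has four moments. Here $\bar\eta_j\le\sqrt5$ for all $j$, whereas an i.i.d. Gaussian sequence is unbounded above. Thus every law in $\Xi_n$ is singular with respect to every law in $\Xi_n^G$.

**Example 2: Dependent components**

Suppose that $(\xi_1,\dots,\xi_d)$ has density $e^{-V_d}$, with the eigenvalues of $\nabla^2V_d$ in a compact subinterval of $(0,\infty)$ that does not depend on $d$. The Brascamp–Lieb inequality gives (P). The score $\nabla V_d$ is centered and Lipschitz, so (P) also gives (F).

**Example 3: A noise that averaging does not make Gaussian**

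Let $\sigma=\pm1$ be a fair sign, and put

$$\xi_1=(\sigma+Z_1)/\sqrt2,\qquad \xi_j=(1+\sigma/2)^{1/2}Z_j\quad(j\ge2).$$

These variables are standardized and uncorrelated, and they satisfy (F) uniformly in $d$. The central limit theorem holds in $\mathcal Y$. However, $\frac nJ\sum_{j\le J}y_j^2\to1+\bar\sigma/2$ almost surely as $J\to\infty$. The average therefore reveals $\bar\sigma$, and $y_1-\bar\sigma/\sqrt2$ is normal with variance $1/(2n)$.

Testing $\theta=0$ against $\theta=\psi_1/\sqrt n$ is then easier in (1) than in (2), by a margin that does not depend on $n$. So (P) cannot simply be dropped, however fast the $a_j$ decay.

## 3 Gaussian Approximation of the Inverse Problem

**Theorem 1** *Under Assumptions 1 and 2, for all integers $n\ge3$ and $D\ge0$,*

$$\Delta^*(\Xi_n,\Xi_n^G)\le C\Big(\sqrt{D/n}+\sup_{j>D}a_j\sqrt{\log(j+1)}\Big).$$

*In particular, $\Delta^*(\Xi_n,\Xi_n^G)\to0$ under (3).*

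If $a_j=O(j^{-s})$ for some $s>0$, the choice $D\asymp(n\log n)^{1/(2s+1)}$ gives a bound of order $n^{-s/(2s+1)}(\log n)^{1/(4s+2)}$.

The experiments depend on $x$ only through $Kx$. Hence the bound also holds for any nonlinear forward map with values in $K(\mathbb B)$.

Let $\mu_n(\cdot|\cdot)$ and $\mu_n^G(\cdot|\cdot)$ be the posteriors associated with a prior $\mu$ in models (1) and (2).

**Corollary 1** *Under Assumptions 1 and 2 and condition (3), there are Markov kernels $M_n$ on $\mathcal Y$ with the following property. For every Borel prior $\mu$ on $\mathcal X$, if $x\sim\mu$, $\hat Y$ follows (1) and $\tilde Y\sim M_n(\hat Y,\cdot)$, then*

$$\mathbb E\big\|\mu_n(\cdot|\hat Y)-\mu_n^G(\cdot|\tilde Y)\big\|_{TV}\to0 .$$

**Proof:** On the ball of radius $R$, Theorem 1 holds with $Ra_j$ in place of $a_j$. Let $R_n\to\infty$ so slowly that the bound still tends to zero, and choose the kernels accordingly. Then $\int\operatorname{err}\,d\mu\le o(1)+\mu(\|x\|>R_n)\to0$, and Lemma 1 (ii) applies. ∎

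### 3.1 A result of non-equivalence

Condition (3) cannot be weakened for any operator satisfying Assumption 2, even for the smaller distance $\Delta$.

**Theorem 2** *Let $\Sigma$ be an injective covariance operator and let $K$ satisfy Assumption 2. If (3) fails, there is a noise with covariance $\Sigma$, satisfying Assumption 1, for which $\limsup_n\Delta(\Xi_n,\Xi_n^G)>0$.*

**Proof:** Let $e_j$ be the left singular vectors of $T$, completed to a basis of $\mathcal Y$ if necessary. Take the Gamma noise of Example 1 in this basis, and write $\mathbb E\eta_j^3=-6b$, where $b>0$.

There is $\epsilon>0$ such that $a_J^2\log J\ge\epsilon^2$ for infinitely many $J$. For these $J$, put

$$t=\sqrt{2\log J},\qquad n=\lceil t^4/\epsilon^2\rceil .$$

Then $t/\sqrt n\le a_J$, so the points $te_j/\sqrt n$, $j\le J$, belong to $T(\mathbb B)$. Draw one of them uniformly, and consider the problem of guessing its index.

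In $\Xi_n^G$ the optimal rule selects the largest of the $J$ coordinates. Since $\max_{2\le j\le J}Z_j-t\to0$ in probability, its probability of success tends to $1/2$.

In $\Xi_n$, let $S_j=\sqrt n\,\bar\eta_j$. Since $t^2/\sqrt n\to\epsilon$,

$$\log\mathbb Ee^{tS_j}=\frac{t^2}2-\frac{bt^3}{\sqrt n}+O\Big(\frac{t^4}n\Big)=\frac{t^2}2-b\epsilon t\,(1+o(1)).$$

Markov's inequality and $J=e^{t^2/2}$ give

$$J\,\mathbb P(S_j>t-b\epsilon/2)\le\exp\{-b\epsilon t\,(1/2+o(1))\}\to0 .$$

The same rule therefore succeeds with probability at least $\mathbb P(S_1>-b\epsilon/2)-o(1)$. The limit of this bound exceeds $1/2$. A difference between optimal probabilities of success is a lower bound for $\Delta$. ∎

### 3.2 The case with arbitrarily slow decay

When (3) fails, the experiment is still close to a Gaussian one, but with a deformed mean.

**Theorem 3** *Under Assumptions 1 and 2, for all $n\ge3$ and $D\ge0$ there is a continuous map $T_n:\mathbb B\to\mathcal Y$ with $\sup_{\mathbb B}\|T_n(x)-Tx\|\le Ca_{D+1}^2$ such that*

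$$\Delta^*\Big(\Xi_n,\ \big(\mathcal N(\Sigma^{1/2}T_n(x),\Sigma/n)\big)_{x\in\mathbb B}\Big)\le C\big(\sqrt{D/n}+a_{D+1}\big).$$

The right side tends to zero whenever $D\to\infty$ and $D/n\to0$.

## 4 Asymptotic Analysis

In this section $X_1,\dots,X_n$ are independent copies of a $\kappa$-regular vector $X$ in $\mathbb R^d$. No constant depends on $d$. We write $S=n^{-1/2}\sum_iX_i$. The experiment $\mathcal P_n$ consists of the laws $P_{n,\theta}$ of $\theta+S/\sqrt n$, and $\mathcal Q_n$ consists of the laws $Q_{n,\theta}=\mathcal N(\theta,I/n)$.

### 4.1 Exponential tilts of the noise

Let $\Lambda(u)=\log\mathbb Ee^{\langle u,X\rangle}$. Under (P), Bobkov and Ledoux (1997) [4] show that $\mathbb Ee^{f/\sqrt\kappa}\le3$ for every centered $1$-Lipschitz function $f$. Hence $0\le\Lambda(u)\le\log3$ for $|u|\le\kappa^{-1/2}$, and $\Lambda$ is analytic inside this ball.

Under $\mathbb P_u$, the $X_i$ are i.i.d. with their law reweighted by $e^{\langle u,x\rangle-\Lambda(u)}$. Their mean is $m(u)=\nabla\Lambda(u)$ and their covariance is $\Gamma_u=\nabla^2\Lambda(u)$. Let $\Lambda^{(k)}=\nabla^k\Lambda(0)$ be the cumulant tensors. Tensors carry the Hilbert–Schmidt norm, and brackets denote contraction.

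**Lemma 2** *Let $k\ge3$. Viewed as a map from $(k-1)$-tensors to vectors, or from $(k-2)$-tensors to $2$-tensors, $\Lambda^{(k)}$ has norm at most $\sigma_k=(k-1)!\,\kappa^{(k-1)/2}$.*

For $v\in\mathbb R^d$, let $B_k(v)$ map a $(k-2)$-tensor $\tau$ to the vector $\sigma_k^{-1}\Lambda^{(k)}[v,\tau]$. By Lemma 2 and the symmetry of $\Lambda^{(k)}$, for any orthonormal basis $(e_i)$,

$$\|B_k(v)\|_{HS}\le|v|,\qquad\sum_iB_k(e_i)B_k(e_i)^*\preceq I,\qquad\sum_iB_k(e_i)^*B_k(e_i)\preceq I. \tag{5}$$

The first two inequalities use the first bound of the lemma, and the third uses the second.

Put $r=1/(2\sqrt\kappa)$ and

$$N(v)=\sup_{|w|\le r}\|\nabla^3\Lambda(w)[v]\|_{op},\qquad\beta(v)=\sup_{|w|\le r}\big|\nabla^3\Lambda(w)[v,v]\big| .$$

By Lemma 2, the Taylor series of $\nabla^3\Lambda$ along a ray converges for $|w|<\kappa^{-1/2}$. By analyticity it represents this function. Therefore

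$$N(v)\le\kappa\sum_{k\ge3}k^22^{3-k}\|B_k(v)\|_{op}\le C|v|,\qquad\beta(v)\le C|v|^2. \tag{6}$$

In particular, $u\mapsto\Gamma_u$ is $C$-Lipschitz in operator norm on $|u|\le r$. We fix $r_0\in(0,r]$, depending only on $\kappa$, such that $\|\Gamma_u-I\|_{op}\le1/2$ for $|u|\le r_0$.

The next lemma is a directional form of the estimate of Johnson and Barron [15], applied to the tilted laws.

**Lemma 3** *For $n\ge3$ and $|u|\le r_0$, the score of $S$ under $\mathbb P_u$ is*

$$\Gamma_u^{-1}\big(S-\sqrt n\,m(u)\big)+\chi_u(S),\qquad\text{where}\quad\mathbb E_u\langle v,\chi_u(S)\rangle^2\le C|v|^2/n\ \text{ for all }v .$$

### 4.2 Gaussian approximation on a ball

The following bound is uniform in both $d$ and $n$. It therefore applies far beyond the contiguous range $|\theta|\asymp n^{-1/2}$.

**Proposition 1** *There is a continuous map $\Phi:\{|\theta|\le r_0/4\}\to\mathbb R^d$ with $|\Phi(\theta)-\theta|\le C\beta(\theta)$, and for each $n\ge3$ there are kernels $M,M'$, such that for all $|\theta|\le r_0/4$,*

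$$\big\|P_{n,\theta}(dy)M(y,dz)-Q_{n,\Phi(\theta)}(dz)M'(z,dy)\big\|_{TV}\le C|\theta| .$$

**Proof:** *Step 1: a shift is close to a tilt.* The map $u\mapsto\theta+u-m(u)$ is a $\frac12$-contraction of the ball $|u|\le2|\theta|$. Its fixed point $u=u(\theta)$ is continuous in $\theta$ and satisfies

$$m(u)=\theta,\qquad|u-\theta|\le2|m(\theta)-\theta|\le\beta(\theta).$$

For $\varphi\in C_c^\infty$ and $0\le s\le1$, write $\tilde S=S-\sqrt n\,m(su)$. By Lemma 3,

$$\begin{aligned}\frac d{ds}\mathbb E_{su}\varphi(\tilde S)&=\sqrt n\,\mathbb E_{su}\big[\varphi(\tilde S)\langle u,\tilde S\rangle-\langle\Gamma_{su}u,\nabla\varphi(\tilde S)\rangle\big]\\&=-\sqrt n\,\mathbb E_{su}\big[\varphi(\tilde S)\langle\Gamma_{su}u,\chi_{su}(S)\rangle\big].\end{aligned}$$

The last expression is bounded in absolute value by $C|u|\sup|\varphi|$. Integrating in $s$ gives

$$\big\|P_{n,\theta}-\text{law of }S/\sqrt n\text{ under }\mathbb P_{u(\theta)}\big\|_{TV}\le C|\theta|. \tag{7}$$

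*Step 2: a coupling that does not depend on $\theta$.* For $0\le t\le\pi/2$, let

$$Y_t=S\cos t+Z\sin t,\qquad v_t(y)=\mathbb E[Z\cos t-S\sin t\mid Y_t=y].$$

The laws of $Y_t$ are weakly continuous in $t$ and solve the continuity equation with velocity $v_t$. Moreover, $\mathbb E|v_t(Y_t)|^2\le d$. Under these conditions, the superposition principle (Ambrosio, Gigli and Savaré (2008) [1], Theorem 8.2.1) provides a random absolutely continuous curve $(\gamma_t)$ such that $\gamma_t$ has the law of $Y_t$ and $\dot\gamma_t=v_t(\gamma_t)$ for almost every $t$.

This is the heat flow transport of Otto and Villani (2000) [21] and Kim and Milman (2012) [25]. We show that it carries tilts approximately to tilts.

*Step 3: the velocity under a tilt.* For $|w|\le r_0$, let $\mathbb P^{t,w}$ be the probability reweighted by $\ell_t(w,Y_t)$, where

$$\ell_t(w,y)=e^{\sqrt n\langle w,y\rangle}\big/\mathbb Ee^{\sqrt n\langle w,Y_t\rangle}.$$

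This reweighting leaves conditional laws given $Y_t$ unchanged. Under it, $S$ and $Z$ remain independent, the $X_i$ follow $\mathbb P_{w\cos t}$, and $Z$ is a shifted standard normal vector. Let tildes denote centering under $\mathbb P^{t,w}$, and put

$$\Gamma=\Gamma_{w\cos t},\qquad\chi=\chi_{w\cos t}(S),\qquad G=\Gamma\cos^2t+I\sin^2t .$$

Integrating a function of $Y_t$ by parts, once through $S$ and once through $Z$, gives

$$\mathbb E^{t,w}\big[\tilde Z\cos t-\Gamma^{-1}\tilde S\sin t\mid Y_t\big]=\sin t\;\mathbb E^{t,w}[\chi\mid Y_t].$$

We also have the algebraic identity

$$\tilde Z\cos t-\tilde S\sin t=\sin t\cos t\;G^{-1}(I-\Gamma)\tilde Y_t+G^{-1}\Gamma\big(\tilde Z\cos t-\Gamma^{-1}\tilde S\sin t\big).$$

Define $F_t(w)=\sin t\cos t\;G^{-1}(\Gamma-I)w$. Condition the identity on $Y_t$, take the inner product with $w$, and apply Lemma 3. This yields

$$\operatorname{Var}^{t,w}\big(\langle w,v_t(Y_t)\rangle+\langle F_t(w),Y_t\rangle\big)\le C|w|^2/n. \tag{8}$$

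*Step 4: moving the tilt with the flow.* Solve $\dot w_t=F_t(w_t)$ with $w_0=u(\theta)$. Since $|F_t(w)|\le|w|\sin t\cos t$, the solution satisfies $|w_t|\le e^{1/2}|u(\theta)|\le4|\theta|\le r_0$.

The field $F_t$ is $C$-Lipschitz on this ball, and $|F_t(\theta)|\le\beta(\theta)$. Gronwall's lemma gives $|w_t-\theta|\le C\beta(\theta)$. We set $\Phi(\theta)=w_{\pi/2}$, which is continuous in $\theta$.

Let $L_t=\ell_t(w_t,\gamma_t)$ and $h_t(y)=\langle w_t,v_t(y)\rangle+\langle\dot w_t,y\rangle$. The function $L_t$ is absolutely continuous, with

$$\dot L_t=\sqrt n\,L_t\big(h_t(\gamma_t)-\mathbb E^{t,w_t}h_t(Y_t)\big).$$

Since $\gamma_t$ has the law of $Y_t$, (8) gives $\mathbb E|\dot L_t|\le C|\theta|$. Hence

$$\mathbb E|L_{\pi/2}-L_0|\le C|\theta|. \tag{9}$$

Let $M$ and $M'$ be the two conditional kernels of the pair $(\gamma_0,\gamma_{\pi/2})/\sqrt n$. They do not depend on $\theta$. When the pair is reweighted by $L_0$, its first component has the tilted law appearing in (7), and the second is drawn from $M$. When it is reweighted by $L_{\pi/2}$, its second component has law $Q_{n,\Phi(\theta)}$, and the first is drawn from $M'$. The result follows from (7) and (9). ∎

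Since $\|Q_{n,\theta}-Q_{n,\theta'}\|_{TV}\le\sqrt n|\theta-\theta'|$, the same kernels link $\mathcal P_n$ and $\mathcal Q_n$ with

$$\operatorname{err}(\theta)\le C\big(|\theta|+\min\{1,\sqrt n\,\beta(\theta)\}\big). \tag{10}$$

### 4.3 Removal of the deformation on an ellipsoid

In this subsection,

$$\Theta=\Big\{\theta\in\mathbb R^d:\sum_j\theta_j^2/a_j^2\le1\Big\},\qquad0<a_j\le\frac{\epsilon}{\sqrt{\log(j+1)}}. \tag{11}$$

We shall recenter (10) at a preliminary estimator. The bound $\beta(v)\le C|v|^2$ would require an estimator with error $o(n^{-1/4})$, which in general does not exist on $\Theta$. Instead, we estimate $\theta$ in a weaker seminorm that still controls $\beta$. The tool is a weighted form of the noncommutative Khintchine inequality.

**Lemma 4** *Let $B_1,\dots,B_d$ be matrices of the same size, with $\|B_i\|_{HS}\le1$, $\sum_iB_iB_i^*\preceq I$ and $\sum_iB_i^*B_i\preceq I$. If $c_i^2\log(i+1)\le1$ for all $i$, then $\mathbb E\|\sum_ic_iZ_iB_i\|_{op}$ is bounded by an absolute constant.*

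**Lemma 5** *Under (11), there is a seminorm $q$ such that $\mathbb Eq(Z)\le C\epsilon$ and $\beta(\theta-\theta')\le q(\theta-\theta')$ for all $\theta,\theta'\in\Theta$.*

**Proof:** We use a device from the theory of matrix means, see Bhatia and Parthasarathy (2000) [3]. Let $\omega$ have the hyperbolic secant law, whose characteristic function is $1/\cosh$. Then

$$\mathbb E\cos\big(\omega\log(a_i/a_j)\big)=\frac{2a_ia_j}{a_i^2+a_j^2}.$$

Let $A$, $O_1$ and $O_2$ be the diagonal matrices with entries $a_j$, $\cos(\omega\log a_j)$ and $\sin(\omega\log a_j)$. For every symmetric bilinear map $b$,

$$\mathbb E_\omega\sum_{l=1}^2b(O_lAv,O_lA^{-1}v)=\sum_{i,j}\frac{2a_i^2}{a_i^2+a_j^2}\,v_iv_j\,b(e_i,e_j)=b(v,v).$$

Take $b=\nabla^3\Lambda(w)$ with $|w|\le r$, and $v=\theta-\theta'$, so that $|A^{-1}v|\le2$. This shows that $\beta(v)\le q(v)$ for

$$q(v)=2\,\mathbb E_\omega\big[N(O_1Av)+N(O_2Av)\big].$$

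For fixed $\omega$, (5) and Lemma 4 give $\mathbb E\|B_k(O_lAZ)\|_{op}\le C\epsilon$ uniformly in $k$. Summing in (6) gives $\mathbb Eq(Z)\le C\epsilon$. ∎

**Proposition 2** *On the parameter set (11), $\Delta^*(\mathcal P_n,\mathcal Q_n)\le C\epsilon$ for every $n\ge3$.*

**Proof:** Write $\Delta_n$ for this distance. Since $\Delta_n\le1$, we may assume that $\epsilon$ is smaller than any given constant $c$. In particular, the diameter of $\Theta$ is at most $3\epsilon\le r_0/4$. For $3\le n<12$, the claim follows from (10) and (6).

For $n\ge12$, write $n=n_1+\dots+n_4$ with the parts as equal as possible. Then $3\le n_i<n$ and $n_i\ge n/5$. We argue by induction, using the sample splitting idea of Nussbaum [20].

*Step 1: splitting the average.* The individual curves are not observed, so the splitting needs a justification. By (7), at a cost $C\epsilon$ we may replace each of $\mathcal P_n,\mathcal P_{n_1},\dots,\mathcal P_{n_4}$ by the corresponding average under $\mathbb P_{u(\theta)}$. The tilt $u(\theta)$ is the same for all sample sizes. In this exponential family, the overall average is sufficient for the four partial averages. The same is true in the Gaussian family. Therefore

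$$\Delta^*\Big(\mathcal P_n,\bigotimes_i\mathcal P_{n_i}\Big)\le C\epsilon,\qquad\Delta^*\Big(\mathcal Q_n,\bigotimes_i\mathcal Q_{n_i}\Big)=0. \tag{12}$$

*Step 2: an estimator from one factor.* Given an observation $y$ from $\mathcal Q_{n_i}$, let $\hat\theta_i$ be a measurable minimizer of $q(y-\cdot)$ over $\Theta$. Then $q(\hat\theta_i-\theta)\le2q(y-\theta)$. Put

$$R_i=\min\{1,\sqrt n\,q(\hat\theta_i-\theta)\},\qquad p_i(t)=\mathbb P(R_i>t).$$

Lemma 5 gives $\int_0^1p_i(t)\,dt\le C\epsilon$.

Fix $\delta>\max_i\Delta_{n_i}$. Given an observation from $\mathcal P_{n_i}$, apply a kernel with error at most $\delta$, and then the Gaussian estimator. For either type of factor we obtain $\mathbb P(R_i>t)\le p_i(t)+\delta$.

*Step 3: an estimator from three factors.* Take three independent factors of either type. Among their three estimators, select a pair that is closest for $q$, and let $\hat\theta$ be a member of this pair. This is a form of the median device of Nemirovsky and Yudin (1983) [19].

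The selected pair contains one of the two best estimators, and its diameter is at most twice the median error. Thus $q(\hat\theta-\theta)$ is at most three times the median error. By independence, the median of the three $R_i$ exceeds $t$ with probability at most

$$\sum_i(p_i(t)+\delta)^2\le2\sum_ip_i(t)+6\delta^2 .$$

Hence, uniformly in $\theta\in\Theta$,

$$\mathbb E\min\{1,\sqrt n\,q(\hat\theta-\theta)\}\le C(\epsilon+\delta^2). \tag{13}$$

*Step 4: replacing the factors.* We replace $\mathcal P_{n_i}$ by $\mathcal Q_{n_i}$ for $i=1,\dots,4$ in turn. At each stage, we keep the other three observations and compute $\hat\theta$ from them. The auxiliary randomization used by $\hat\theta$ may be adjoined to both experiments at no cost, by sufficiency.

On the $i$-th factor we use the kernels of Proposition 1, translated by $\hat\theta$. This factor is independent of $\hat\theta$, so its conditional error is bounded by (10) evaluated at $\theta-\hat\theta$. By Lemma 5 and (13), each replacement costs at most $C(\epsilon+\delta^2)$. Together with (12), this gives

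$$\Delta_n\le C_1\big(\epsilon+\max_i\Delta_{n_i}^2\big).$$

Take $C_1$ large enough to cover the cases $n<12$ as well. If $4C_1^2\epsilon\le1$, induction gives $\Delta_n\le2C_1\epsilon$ for all $n\ge3$. ∎

## 5 The case with a Gaussian prior

We now take $\mu=\mathcal N(x_0,\Omega_0)$, with $\Omega_0$ trace-class and $x$ independent of the errors. This is the prior used in [12]. Put

$$H=\sqrt n\,T\Omega_0^{1/2},\qquad\Upsilon=I+H^*H,\qquad z_j=\sqrt n\,\big(y_j-\langle Tx_0,\psi_j\rangle\big).$$

The operator $H$ is Hilbert–Schmidt, so the series $H^*z=\sum_jz_jH^*\psi_j$ converges in mean square under (1). The conjugate formulas are

$$\hat x_n=x_0+\Omega_0^{1/2}\Upsilon^{-1}H^*z,\qquad V_n=\Omega_0^{1/2}\Upsilon^{-1}\Omega_0^{1/2}. \tag{14}$$

The regularized posterior of [12], with parameter $\alpha>0$, is obtained by replacing $H^*$ with $H^*\Sigma(\Sigma+n\alpha I)^{-1}$, both in $\Upsilon$ and in $H^*z$. This operator tends to $H^*$ in Hilbert–Schmidt norm as $\alpha\to0$. Thus (14) is the limit of the regularized posterior for fixed $n$.

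**Theorem 4** *Let Assumptions 1 and 2 hold, and let $b_j$ be the eigenvalues of $T\Omega_0T^*$. For $n\ge3$,*

$$\mathbb E\big\|\mu_n(\cdot|\hat Y)-\mathcal N(\hat x_n,V_n)\big\|_{TV}\le C\Big(\sum_j\frac{b_j}{1+nb_j}\Big)^{1/2},$$

*where the expectation is taken under the predictive law of model (1). The right side tends to zero.*

Neither condition (3) nor a transformation of the data is needed here, and (14) uses the noise law only through $\Sigma$. The statement is an average over the prior. It does not assert merging at each fixed value of $x$.

## 6 Appendix

### 6.1 Proof of Lemma 2

We iterate (P) on the Appell polynomials

$$p_k(x)=\frac1{k!}\nabla_u^k\,e^{\langle u,x\rangle-\Lambda(u)}\Big|_{u=0}.$$

We have $p_0=1$ and $\mathbb Ep_k(X)=0$ for $k\ge1$. Symmetrization does not increase the norm of a tensor, so it suffices to consider symmetric $k$-tensors $\tau$. Differentiating the generating function in $x$ gives

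$$\partial_i\langle p_k,\tau\rangle=\langle p_{k-1},\tau[e_i]\rangle,\qquad\sum_i\|\tau[e_i]\|_{HS}^2=\|\tau\|_{HS}^2 .$$

By (P) and induction, $\mathbb E\langle p_k(X),\tau\rangle^2\le\kappa^k\|\tau\|_{HS}^2$.

Let $m_k=\nabla^km(0)/k!=\Lambda^{(k+1)}/k!$. Then $m_0=0$ and $m_k\tau=\mathbb E[X\langle p_k(X),\tau\rangle]$. Since $X$ has identity covariance, $\|m_k\|_{op}\le\kappa^{k/2}$. This is the first bound.

Next, differentiate $\Gamma_u=\mathbb E_u[X\otimes X]-m(u)\otimes m(u)$ at zero. For $k\ge1$,

$$\frac1{k!}\Lambda^{(k+2)}[\tau]=\mathbb E\big[X\otimes X\,\langle p_k(X),\tau\rangle\big]-\sum_{0<j<k}(m_j\otimes m_{k-j})\tau .$$

By (P), $\operatorname{Var}\langle X,BX\rangle\le4\kappa\|B\|_{HS}^2$ for every matrix $B$. Since $p_k(X)$ is centered, the first term on the right has norm at most $2\kappa^{(k+1)/2}\|\tau\|_{HS}$. The sum has norm at most $(k-1)\kappa^{k/2}\|\tau\|_{HS}$. Hence $\|\Lambda^{(k+2)}[\tau]\|_{HS}\le\sigma_{k+2}\|\tau\|_{HS}$. ∎

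### 6.2 Proof of Lemma 3

We first check that the tilted law satisfies (P) with constant $4\kappa$. This perturbation argument is known, see Cattiaux and Guillin (2022) [7].

Let $k(x)=e^{(\langle u,x\rangle-\Lambda(u))/2}$. For $f\in C_c^\infty$, choose the constant $a$ so that $\mathbb E[(f-a)k]=0$. Applying (P) to $(f-a)k$ gives

$$\|(f-a)k\|_{L^2}\le\sqrt\kappa\,\|k\nabla f\|_{L^2}+\tfrac12\sqrt\kappa\,|u|\,\|(f-a)k\|_{L^2}.$$

The claim follows because $\sqrt\kappa|u|\le1$.

The tilted law has the centered score $\rho_u=\rho-u$. By the Cauchy–Schwarz inequality and (F),

$$\mathbb E_u\langle v,\rho_u\rangle^2\le\mathbb E_u\langle v,\rho\rangle^2\le e^{\Lambda(2u)/2}\kappa|v|^2\le2\kappa|v|^2 .$$

Put

$$f(x)=\big\langle v,\rho_u(x)-\Gamma_u^{-1}(x-m(u))\big\rangle .$$

Since $\mathbb E_u[\rho_u\otimes X]=I$, the function $f$ is the residual of $\langle v,\rho_u\rangle$ after projection on the affine functions. In particular, $\mathbb E_uf^2\le2\kappa|v|^2$. The score of $S$ is $\sqrt n\,\mathbb E_u[\rho_u(X_1)\mid S]$, so that

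$$\langle v,\chi_u(S)\rangle=\sqrt n\,\mathbb E_u[f(X_1)\mid S].$$

Let $\varphi\in C_c^\infty$ and $g(x)=\mathbb E_u[\varphi(S)\mid X_1=x]$. Two applications of the Poincaré inequality show that $g$ is within $L^2$ distance $4\kappa(\mathbb E_u\|\nabla^2g\|_{HS}^2)^{1/2}$ of an affine function. Therefore

$$\big|\mathbb E_u[\varphi(S)\langle v,\chi_u(S)\rangle]\big|=\sqrt n\,|\mathbb E_u[fg]|\le C\sqrt n\,|v|\,\big(\mathbb E_u\|\nabla^2g\|_{HS}^2\big)^{1/2}. \tag{15}$$

Split $\{2,\dots,n\}$ into two blocks of size at least $n/4$. Let $\bar\rho_1$ and $\bar\rho_2$ be the averages of $\rho_u(X_i)$ over these blocks. Integrating by parts once in each block gives

$$\nabla^2g(x)=\mathbb E_u[\varphi(S)\,\bar\rho_1\otimes\bar\rho_2\mid X_1=x].$$

The vectors $\bar\rho_1$, $\bar\rho_2$ and $X_1$ are independent, and $\mathbb E_u\langle B,\bar\rho_1\otimes\bar\rho_2\rangle^2\le(8\kappa/n)^2\|B\|_{HS}^2$ for every matrix $B$. By the Cauchy–Schwarz inequality,

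$$\|\nabla^2g(x)\|_{HS}^2\le(8\kappa/n)^2\,\mathbb E_u[\varphi(S)^2\mid X_1=x].$$

The right side of (15) is thus at most $Cn^{-1/2}|v|(\mathbb E_u\varphi(S)^2)^{1/2}$. The density of $C_c^\infty$ in $L^2$ completes the proof. ∎

### 6.3 Proof of Lemma 4

Replace $B_i$ by the symmetric matrix

$$H_i=\begin{pmatrix}0&B_i\\B_i^*&0\end{pmatrix}.$$

This preserves the norm of the sum, and we have $\sum_iH_i^2\preceq I$ and $\|H_i\|_{HS}^2\le2$.

Let $H_i'$ be obtained from $H_i$ by setting to zero the eigenvalues of modulus at most $i^{-2}$. This changes the expected norm of the sum by at most $\sum_i|c_i|i^{-2}$, which is bounded. The rank of $H_i'$ is at most $2i^4$. We can therefore choose an orthonormal basis such that, for each $i$, the range of $H_i'$ lies in the span of the basis vectors of index at most $2i^5$.

In this basis, let $L$ be diagonal with entries $\sqrt{\log(j+1)}$. Then

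$$H_i'L^2H_i'\preceq\log(2i^5+1)\,(H_i')^2\preceq6\log(i+1)\,H_i^2 .$$

Hence the matrices $A_i=c_iLH_i'L$ satisfy $\sum_iA_i^2\preceq6L^2$.

For fixed symmetric matrices $A_0,\dots,A_d$, Lemmas 3.4 and 4.3 of Tropp (2012) [23] give

$$\mathbb E\operatorname{tr}\exp\Big(A_0+\sum_{i\ge1}Z_iA_i\Big)\le\operatorname{tr}\exp\Big(A_0+\frac12\sum_{i\ge1}A_i^2\Big).$$

Let $W=\sum_ic_iZ_iH_i'$. If $\lambda_{\max}(W)\ge t$, then $L(W-tI)L$ has a nonnegative eigenvalue, so its exponential has trace at least $1$. Taking $A_0=-tL^2$, we obtain

$$\mathbb P(\lambda_{\max}(W)\ge t)\le\operatorname{tr}e^{-(t-3)L^2}\le\sum_{j\ge1}(j+1)^{3-t}.$$

The same bound holds for $-W$, and it is integrable over $t\ge5$. ∎

### 6.4 A conditional normal approximation

We use the following standard consequence of Gaussian interpolation.

**Lemma 6** *Let $W,W'$ be finite dimensional random vectors, and let $\chi$ be a function of $(W,W')$, with $W$ and $\chi$ square integrable. Suppose that $\mathbb E\nabla_w\varphi(W,W')=\mathbb E[\varphi(W,W')(W+\chi)]$ for all $\varphi\in C_c^\infty$. Then the laws of $(W,W')$ and $(Z,W')$ differ by at most $(\mathbb E|\chi|^2)^{1/2}$ in total variation.*

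**Proof:** Evaluate $\varphi$ and its derivatives at $(W\cos t+Z\sin t,W')$, for $0<t<\pi/2$. Integration by parts gives

$$\mathbb E\langle Z,\nabla_w\varphi\rangle=\sin t\;\mathbb E\operatorname{tr}\nabla_w^2\varphi,\qquad\mathbb E\langle W+\chi,\nabla_w\varphi\rangle=\cos t\;\mathbb E\operatorname{tr}\nabla_w^2\varphi .$$

It follows that

$$\frac d{dt}\mathbb E\varphi=\sin t\;\mathbb E\langle\chi,\nabla_w\varphi\rangle=\mathbb E[\varphi\,\langle\chi,Z\rangle].$$

This is bounded in absolute value by $\sup|\varphi|\,(\mathbb E|\chi|^2)^{1/2}$. Integration in $t$ bounds the total variation distance by $\frac\pi4(\mathbb E|\chi|^2)^{1/2}$. ∎

### 6.5 Proof of Theorems 1 and 3

*Reduction to finite dimension.* Fix $n$, and let $\Xi_{n,d}$ be the experiment that keeps the first $d$ coordinates in (4). In $\mathbb R^d$, the score of $S$ is the conditional expectation of $n^{-1/2}\sum_i\rho(X_i)$, so its covariance is at most $\kappa I$. Hence

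$$\|P_{n,\theta}-P_{n,\theta'}\|_{TV}\le\sqrt{\kappa n}\,|\theta-\theta'| .$$

Letting $d\to\infty$ gives the same bound for the whole sequence.

Given $\eta>0$, compactness of $T$ provides a finite subset $\Theta_0$ of $T(\mathbb B)$ whose laws approximate every law of $\Xi_n$ within $\eta$. Let $\bar P$ be the average of these finitely many laws. Reconstruct the whole sequence from its first $d$ coordinates by using the conditional law under $\bar P$.

For $\theta\in\Theta_0$, the $\bar P$-density of the reconstructed law is the conditional expectation of the original density given these coordinates. It converges to the original density in $L^1(\bar P)$, by martingale convergence. Pairing this kernel with the projection gives $\limsup_d\Delta^*(\Xi_n,\Xi_{n,d})\le2\eta$.

Thus $\Delta^*(\Xi_n,\Xi_{n,d})\to0$ as $d\to\infty$. The same holds for the Gaussian experiment. It suffices to prove bounds that are uniform in $d>D$.

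*The first $D$ coordinates.* Let $\Pi_d$ be the projection on the span of $\psi_1,\dots,\psi_d$. The singular values of $\Pi_dT$ are at most those of $T$. After a rotation of $\mathbb R^d$, which preserves regularity, $\Pi_dT(\mathbb B)$ lies in the coordinate ellipsoid with semi-axes $a_1,\dots,a_d$.

Apply Lemma 6 with $W$ the first $D$ coordinates of $S$ and $W'$ the others. Lemma 3, with $u=0$, gives $\mathbb E|\chi|^2\le CD/n$. Total variation is invariant under shifts. So, at a cost $C\sqrt{D/n}$, the experiment $\Xi_{n,d}$ becomes the product of a Gaussian experiment for $\theta_{\le D}$ and an experiment $\mathcal P_n$ for $\theta_{>D}$.

*Theorem 1.* The parameter $\theta_{>D}$ lies in an ellipsoid of the form (11), with $\epsilon=\sup_{j>D}a_j\sqrt{\log(j+1)}$. If $\epsilon$ is infinite there is nothing to prove. Otherwise, Proposition 2 and Lemma 1 give the bound. Under (3), take $D=\lfloor\sqrt n\rfloor$.

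*Theorem 3.* If $a_{D+1}>r_0/4$, the result is trivial with $T_n=T$ and $C$ large. Otherwise, apply Proposition 1 to the second factor, where $|\theta_{>D}|\le a_{D+1}$. For $\theta=\Pi_dTx$, define

$$T_n(x)=\big(\theta_{\le D},\Phi(\theta_{>D})\big),$$

viewed as an element of $\Pi_d\mathcal Y$. In the Gaussian experiment with this mean, the first $d$ coordinates are sufficient. Moreover,

$$\|T_n(x)-Tx\|\le Ca_{D+1}^2+\|(I-\Pi_d)T\|_{op}.$$

Take $d$ so large that $\|(I-\Pi_d)T\|_{op}\le a_{D+1}^2$ and $\Delta^*(\Xi_n,\Xi_{n,d})\le a_{D+1}$. ∎

### 6.6 Proof of Theorem 4

Write $x=x_0+\Omega_0^{1/2}\zeta$, where $\zeta$ has independent standard normal coordinates in an orthonormal basis of $\mathcal X$. Then $z=H\zeta+S$, with $S=\sqrt n\,\bar\xi$.

Suppose first that $\zeta$ and $S$ are finite dimensional. Put

$$W=\Upsilon^{1/2}(\zeta-\Upsilon^{-1}H^*z)=\Upsilon^{-1/2}(\zeta-H^*S),$$

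so that $x-\hat x_n=\Omega_0^{1/2}\Upsilon^{-1/2}W$. Moving $W$ by a vector $w$, with $z$ fixed, moves $\zeta$ by $\Upsilon^{-1/2}w$ and $S$ by $-H\Upsilon^{-1/2}w$. The $W$-component of the score of $(W,z)$ is therefore

$$\Upsilon^{-1/2}\big(\zeta-H^*(S+\chi_0(S))\big)=W-\Upsilon^{-1/2}H^*\chi_0(S).$$

By Lemmas 3 and 6,

$$\big\|\operatorname{law}(x-\hat x_n,z)-\mathcal N(0,V_n)\otimes\operatorname{law}(z)\big\|_{TV}\le C\Big(\frac1n\operatorname{tr}(\Upsilon^{-1}H^*H)\Big)^{1/2}. \tag{16}$$

In general, replace $H$ by its upper left $d\times d$ block $H_d$. The coordinates of $\zeta$ beyond the $d$-th are then independent of the other coordinates and of $z$. The preceding argument applies with any number $d'\ge d$ of coordinates of $z$. Letting $d'\to\infty$ proves (16) for $H_d$ and the whole sequence $z$.

Now $H_d\to H$ in Hilbert–Schmidt norm. The corresponding pairs $(x-\hat x_n,z)$ converge in probability in $\mathcal X\times\mathbb R^{\mathbb N}$. The covariances $V_n$ converge in trace norm, and the right side of (16) converges. Total variation is lower semicontinuous under weak convergence, so (16) holds for $H$.

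The two measures in (16) have the same $z$-marginal. Their distance is therefore the expected distance between their conditional laws given $z$, which is the left side in Theorem 4. Finally,

$$\frac1n\operatorname{tr}(\Upsilon^{-1}H^*H)=\sum_j\frac{b_j}{1+nb_j}.$$

This tends to zero by dominated convergence, since $\sum_jb_j<\infty$. ∎
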